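# Sensor Selection for Hypothesis Testing with a Diagonal Null Covariance: The Exact Greedy Ratio and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the choice of $k$ sensors that maximizes the Kullback-Leibler (KL) distance between two Gaussian hypotheses, when the covariance under the null hypothesis is diagonal. For this problem, Ye and Sundaram proved a greedy guarantee of $1-e^{-\gamma^*}$, with $\gamma^*$ an explicit function of the instance. Suppose that each sensor alone has KL distance at least $w$, and that the correlation matrix under the alternative has its eigenvalues in $[a,b]$, where $0<a<1<b$. We show that the worst-case ratio of the greedy algorithm is exactly
$$\Gamma=\frac{w}{w+L},\qquad L=-\frac{(b-1)\log a+(1-a)\log b}{2(b-a)}.$$
With the parameters read off the instance, $\Gamma\ge\gamma^*$. Our main results are matching hardness theorems. Under the Small-Set Expansion Hypothesis, improving on $\Gamma$ by any positive constant is NP-hard for every fixed $(w,a,b)$. When no upper bound $b$ is imposed, the Almost-Exponential Time Hypothesis alone rules out such an improvement in deterministic polynomial time.

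## I. INTRODUCTION

A detection system often has more candidate sensors than it can afford to operate. When the measurements are correlated, a group of sensors can be much more informative than its members taken separately. A designer would like to know how much of this joint information an efficient selection algorithm can find.

We address this question for the KL distance between two Gaussian hypotheses, a common surrogate for the performance of the Neyman-Pearson detector [1]–[3]. The closest earlier work is as follows.

In [2], the KL selection problem was shown to be NP-hard, and [3] developed submodular surrogates for it. In [1], Ye and Sundaram treated the KL objective directly. For a diagonal null covariance, they bounded its submodularity ratio from below by an explicit number $\gamma^*$ and deduced the greedy guarantee $1-e^{-\gamma^*}$.

In that setting the objective is supermodular, so general results already give more. The bound of Bian et al. [4] turns $1-e^{-\gamma^*}$ into $\gamma^*$. Bai and Bilmes [5] give the ratio $1-\kappa$, where $\kappa$ is the supermodular curvature. They also prove a matching hardness result for general supermodular functions, which does not carry over to the Gaussian objective. Our instance-dependent guarantee is never smaller than $\gamma^*$ or $1-\kappa$, and it can exceed both.

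The papers [6] and [7] prove hardness of certifying restricted isometry, and [8] proves a conditional lower bound for sparse least squares in terms of a condition number. These results concern extreme eigenvalues or regression residuals, whereas a tight result for the KL distance must control almost all eigenvalues of a submatrix. Our first reduction builds on Manurangsi's hardness proof for densest $k$-subgraph [9], which follows the birthday repetition method of [10], [11].

We make three contributions. First, we prove an inapproximability bound under the Almost-Exponential Time Hypothesis when the correlation matrix has a fixed lower eigenvalue bound. Second, we prove such a bound under the Small-Set Expansion Hypothesis for every fixed eigenvalue interval. Third, we show by an elementary argument that the greedy algorithm attains both bounds. Under the respective hypotheses, this determines the approximation threshold of the problem in Theorem 2 of [1] in terms of these parameters.

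### A. Notation and terminology

Logarithms are natural, and $[n]=\{1,\dots,n\}$. For a symmetric matrix $R$, we write $R_S$ for the principal submatrix indexed by $S$, $\|R\|_F$ for the Frobenius norm, and $\|R\|_*$ for the sum of the absolute eigenvalues. A correlation matrix is a positive definite matrix with unit diagonal, and $\log R$ is its matrix logarithm. Shannon entropy and mutual information are denoted by $H(\cdot)$ and $I(\cdot\,;\cdot)$. Algorithms are deterministic and take rational inputs. An algorithm has ratio $c$ on a class of instances if it always attains at least $c$ times the optimum on that class.

## II. PROBLEM FORMULATION

The measurements $X\in\mathbb R^n$ of the $n$ candidate sensors satisfy
$$H_0:X\sim\mathcal N(0,\Sigma_0),\qquad H_1:X\sim\mathcal N(\theta,\Sigma_1).$$
Throughout the paper we make the same assumption as Theorem 2 of [1].

*Assumption 1:* $\Sigma_0=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$, and both $\Sigma_0$ and $\Sigma_1$ are positive definite. □

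For $S\subseteq[n]$, let $f(S)$ be the KL distance $D\big(p(x_S|H_1)\,\|\,p(x_S|H_0)\big)$. Following [1], we call the resulting problem Modified Sensor Selection for the Neyman-Pearson detector (MSSNP).

*Problem 1:* (MSSNP) Given $\theta,\Sigma_0,\Sigma_1$ and $k\in[n]$, find a set $S^*$ that maximizes $f(S)$ subject to $|S|\le k$. □

Let $\mu_i=\theta_i^2/\sigma_i^2$ and $\rho_i=(\Sigma_1)_{ii}/\sigma_i^2$, and let $R$ be the correlation matrix of $\Sigma_1$. The formula for the KL distance between Gaussians gives
$$f(S)=\sum_{i\in S}w_i+T(S),\tag{1}$$
where
$$w_i=f(\{i\})=\tfrac12(\mu_i+\rho_i-1-\log\rho_i),\qquad T(S)=-\tfrac12\log\det R_S .$$
For $i\notin S$, the quotient $\det R_{S\cup\{i\}}/\det R_S$ is a conditional variance of a variable with unit variance, so it is at most 1. Hence $T$ is nonnegative and nondecreasing, and
$$f(S\cup\{i\})-f(S)\ge w_i\ge0.\tag{2}$$

*Definition 1:* For $w\ge0$ and $0<a<1<b\le\infty$, the class $\mathcal C(w,a,b)$ consists of the instances in which $w_i\ge w$ for all $i$ and all eigenvalues of $R$ lie in $[a,b]$. Define
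$$L(a,b)=-\frac{(b-1)\log a+(1-a)\log b}{2(b-a)},\qquad L(a,\infty)=\frac12\log\frac1a,$$
$$\Gamma(w,a,b)=\frac{w}{w+L(a,b)}.$$
We omit the arguments when they are clear. □

Strict concavity of the logarithm gives $L>0$.

## III. COMPLEXITY OF MSSNP

We show in this section that, under the hypotheses stated below, no polynomial-time algorithm improves on $\Gamma$ by a constant. Both proofs pass through the following promise problem.

*Problem 2:* (GAP$(a,b,\varepsilon)$) Given an integer $k$ and a rational correlation matrix $R$ with eigenvalues in $[a,b]$, distinguish between these cases:

- YES: $T(S)\ge(L-\varepsilon)k$ for some $S$ with $|S|=k$.
- NO: $T(S)\le\varepsilon k$ for every $S$ with $|S|=k$. □

*Lemma 1:* Suppose a polynomial-time algorithm has ratio $\Gamma+\varepsilon'\le1$ on $\mathcal C(w,a,b)$, where $\varepsilon'>0$. Then GAP$(a,b,\varepsilon)$ is solvable in polynomial time for $\varepsilon=\varepsilon'(w+L)/4$. □

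*Proof:* Fix a rational $\vartheta$ with $w\le\vartheta^2/2\le w+\varepsilon$. Run the algorithm with $\Sigma_0=I$, $\Sigma_1=R$ and $\theta_i=\vartheta$ for all $i$. Pad its output to a set $S$ of size $k$, which does not decrease $f$. In the YES case,
$$f(S)\ge(\Gamma+\varepsilon')(w+L-\varepsilon)k\ge(w+3\varepsilon)k,$$
so $T(S)\ge2\varepsilon k$. In the NO case, $T(S)\le\varepsilon k$. Computing $\det R_S$ separates the two cases. ■

### A. A lower bound on the eigenvalues only

Our first hypothesis is taken from [9]. It is a weaker replacement for the Exponential Time Hypothesis, whose refutation in 2026 is reported there.

*Hypothesis 1:* (Almost-Exponential Time Hypothesis) For no constant $c<1$ can 3SAT on $N$ variables be decided in time $O(2^{N^c})$. □

By [9, Lemma 4], the hypothesis implies the same statement with the number of clauses in place of $N$. We also use Dinur's PCP theorem [13], as stated in [9, Theorem 6].

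*Lemma 2:* There are constants $\beta,d>0$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas $\phi$ with $N\le m\,\mathrm{polylog}\,m$ variables, each occurring in at most $d$ clauses. If the input is satisfiable, so is $\phi$. Otherwise, every assignment falsifies at least $\beta N$ clauses of $\phi$. □

In the second case we call $\phi$ *far from satisfiable*. We assume that $N$ is large, since formulas with boundedly many variables can be decided directly.

A set of literals is *forbidden* if it has the form $\{x,\neg x\}$, or if it consists of the negations of the literals of one clause. A sequence of literals, with repetitions allowed, is *valid* if its set of entries contains no forbidden set.

Let $\ell$ be the power of two in $[N^{0.95},2N^{0.95})$, and put $t=\ell-1$ and $s=\lceil\ell^{2/3}\rceil$. Index the positions of a sequence of length $\ell$ by the vector space over $\mathbb F_2$ with $\ell$ elements. For each of the $t$ nonzero vectors $y$, let $B_y=\{z:\langle y,z\rangle=0\}$. The *views* of a sequence $Q$ are the $t$ pairs $(y,Q|_{B_y})$.

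If $\phi$ is satisfiable, the $N$ true literals of a satisfying assignment form $N^\ell$ valid sequences, and these have only $tN^{\ell/2}$ views in total. The next lemma shows that, in the other case, a set of views of comparable size misses almost all views of almost all members of any family this large. It is proved in the Appendix.

*Lemma 3:* Let $\phi$ be far from satisfiable, let $N$ be large, and let $\mathcal U$ be a set of at most $N^{\ell/2+4}$ views. Then fewer than $N^{\ell-1}$ valid sequences of length $\ell$ have $s$ or more views in $\mathcal U$. □

*Theorem 1:* Assume Hypothesis 1. For all fixed $w\ge0$, $a\in(0,1)$ and $\varepsilon'>0$, no polynomial-time algorithm for MSSNP has ratio $\Gamma(w,a,\infty)+\varepsilon'$ on $\mathcal C(w,a,\infty)$. □

*Proof:* By increasing $a$ slightly and decreasing $\varepsilon'$, we may assume that $a$ is rational. We reduce the formula $\phi$ of Lemma 2 to GAP$(a,\infty,\varepsilon)$, for any fixed $\varepsilon>0$.

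The sensors are the valid sequences of length $\ell$, and $k=N^\ell$. If there are fewer than $k$ sensors, then $\phi$ is unsatisfiable and we stop.

Choose a prime $p$ with $N^{\ell/4-1}\le p\le2N^{\ell/4-1}$. Since $p^5\ge(2N)^\ell$, we can assign to the sensors $Q$ distinct polynomials $\psi_Q$ over $\mathbb F_p$ of degree at most 4. Any two of them agree at no more than 4 points. This use of polynomials is borrowed from DeVore [14].

Consider the real space with one coordinate for each triple $(\omega,x,x')$, where $\omega$ is a view and $x,x'\in\mathbb F_p$. Let $v_Q$ be $(tp)^{-1/2}$ times the indicator vector of
$$\{(\omega,x,\psi_Q(x)):\ \omega\text{ is a view of }Q,\ x\in\mathbb F_p\}.$$
These are unit vectors, and their Gram matrix $G$ is rational. Set
$$R=aI+(1-a)G.$$
This is a correlation matrix whose eigenvalues are at least $a$.

First suppose that $\phi$ is satisfiable. Let $S$ consist of the $k$ sequences of literals that are true under one satisfying assignment. Their vectors are supported on at most $tN^{\ell/2}p^2\le4k/N$ coordinates. Thus $k-4k/N$ eigenvalues of $R_S$ equal $a$. The other $4k/N$ eigenvalues sum to at most $k$, so their geometric mean is at most $N/4$. Therefore
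$$2T(S)\ge\Big(1-\frac4N\Big)k\log\frac1a-\frac{4k}{N}\log\frac N4=\big(2L-o(1)\big)k.$$

Now suppose that $\phi$ is far from satisfiable, and let $|S|=k$. Call a view *heavy* if it belongs to more than $p^2/N$ members of $S$, and *light* otherwise. There are at most $ktN/p^2\le N^{\ell/2+4}$ heavy views.

Splitting the coordinates according to their views gives $G_S=G^{\rm h}+G^{\rm l}$, where both terms are positive semidefinite. The entry $G^{\rm h}_{QQ}$ is the fraction of the views of $Q$ that are heavy. Lemma 3 therefore gives
$$\mathrm{tr}\,G^{\rm h}\le ks/t+N^{\ell-1}=o(k).$$

Let $E$ be the off-diagonal part of $G^{\rm l}$, and let $m_{QQ'}\le t$ be the number of light views shared by $Q\ne Q'$. Then
$$0\le E_{QQ'}\le\frac{4m_{QQ'}}{tp},\qquad \sum_{Q'\in S\setminus\{Q\}}m_{QQ'}\le\frac{tp^2}{N}.$$
It follows that
$$\|E\|_F^2\le\frac{16}{tp^2}\sum_{Q\ne Q'}m_{QQ'}\le\frac{16k}{N}.$$
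Since $G_S-I=G^{\rm h}-\mathrm{diag}(G^{\rm h})+E$, we obtain
$$\|G_S-I\|_*\le2\,\mathrm{tr}\,G^{\rm h}+\sqrt k\,\|E\|_F=o(k),$$
uniformly in $S$. For $\lambda\ge a$ we have $-\log\lambda\le|\lambda-1|/a$. Hence $2T(S)\le\|R_S-I\|_*/a=o(k)$.

The construction takes time $2^{O(N^{0.95}\log N)}$. By Lemmas 1 and 2, an algorithm with ratio $\Gamma+\varepsilon'$ would decide 3SAT with $m$ clauses in time $O(2^{m^{0.96}})$. This contradicts Hypothesis 1. ■

### B. Two-sided bounds on the eigenvalues

The preceding reduction does not control the largest eigenvalue. For finite $b$ we use a different construction.

Consider a $d$-regular graph on a vertex set $V$, with symmetric random-walk matrix $P$. The expansion of $A\subseteq V$ is $\Phi(A)=1-\mathbf 1_A^TP\mathbf 1_A/|A|$.

*Hypothesis 2:* (Small-Set Expansion Hypothesis [12]) For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish between the following cases for a regular graph:

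- YES: some set $A$ of $\delta|V|$ vertices has $\Phi(A)\le\eta$.
- NO: every set $A$ of $\delta|V|$ vertices has $\Phi(A)\ge1-\eta$. □

We allow loops and parallel edges. This also covers the version with weighted regular graphs. Indeed, one can round the entries of $P$ down to multiples of $1/\lceil|V|/\eta\rceil$ and put the deficit on the diagonal, which changes each expansion by at most $\eta$.

*Lemma 4:* For $0<a<1<b\le\infty$ and $\varepsilon>0$, there are an integer $h$ and a rational $h\times h$ correlation matrix $R_0$ with eigenvalues in $[a,b]$ such that $-\frac12\log\det R_0\ge(L-\varepsilon)h$. □

*Proof:* Choose $a<a'<1<b'<b$ such that $L(a',b')>L-\varepsilon$ and $q=(1-a')/(b'-a')$ is rational. Choose $h$ so that $qh$ is an integer. The list of $qh$ copies of $b'$ and $(1-q)h$ copies of $a'$ has mean 1, so it majorizes the all-ones vector. By the Schur-Horn theorem [15], it is the spectrum of a real symmetric matrix with unit diagonal. For this matrix, $-\frac12\log\det$ equals $hL(a',b')$. A small symmetric perturbation of the off-diagonal entries makes the matrix rational and preserves the strict inequalities. ■

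*Theorem 2:* Assume Hypothesis 2. For all fixed $w\ge0$, $0<a<1<b\le\infty$ and $\varepsilon'>0$, it is NP-hard to achieve ratio $\Gamma(w,a,b)+\varepsilon'$ for MSSNP on $\mathcal C(w,a,b)$. □

*Proof:* By the reduction in Lemma 1, it suffices to show that GAP$(a,b,\varepsilon)$ is NP-hard for each $\varepsilon\in(0,L)$. Take $h$ and $R_0$ from Lemma 4 with error $\varepsilon/2$. Then choose $\eta>0$ so small that
$$\frac{1-h\eta}{1+\eta}\Big(L-\frac\varepsilon2\Big)\ge L-\varepsilon,\qquad\frac{7h\eta}{2a}\le\varepsilon.\tag{3}$$
Consider an instance of Hypothesis 2 for this $\eta$. We may assume that $K=\delta|V|$ is an integer and $K\ge2$.

A *star* $\tau$ is a center $z\in V$ together with an ordered list of $h$ edges at $z$, with repetitions allowed. The other endpoints are its leaves $v_1(\tau),\dots,v_h(\tau)$. In a uniformly random star, each leaf is uniform on $V$. Given $z$, the leaves are independent with law $P(z,\cdot)$.

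Take a sufficiently large odd prime $p>\max\{|V|d^h,h,(\eta\delta)^{-2}\}$ of polynomial magnitude, and give the stars distinct labels $c_\tau\in\mathbb F_p$. A *site* is an element of $V\times[h]\times\mathbb F_p^2$. A *cell* is a triple $(\tau,\zeta,x)$ with $\zeta\in\mathbb F_p$ and $x\in\mathbb F_p^2$. For $i\in[h]$, its $i$th site is
$$\big(v_i(\tau),\ i,\ x+i\,(\zeta,\zeta^2+c_\tau)\big).$$
Every site lies in exactly $D=d^hp$ cells. Two distinct sites lie in at most one common cell. Indeed, their indices $i$ must differ, and then their last coordinates determine $(\zeta,\zeta^2+c_\tau)$ and $x$, hence the cell.

Paley's construction [16] gives a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. By the prime number theorem for arithmetic progressions, one of these orders, $D'$, lies in $[D,(1+\eta)D]$.

We define $R$ as the covariance matrix of the following variables. Each cell draws an independent $\mathcal N(0,R_0)$ vector and sends its $i$th entry to its $i$th site. Each site appends $D'-D$ fresh standard normal variables, so that it holds $D'$ independent standard normals. It multiplies this vector by the Hadamard matrix divided by $\sqrt{D'}$. The $D'$ outputs are the sensors of that site.

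The matrix $R$ is orthogonally similar to a direct sum of copies of $R_0$ and an identity matrix, so its eigenvalues lie in $[a,b]$. Its block at each site is the identity. Sensors at distinct sites have covariance $\pm(R_0)_{ij}/D'$ if the sites are the $i$th and $j$th sites of a common cell, and covariance 0 otherwise. Thus $R$ is a rational correlation matrix that can be computed in polynomial time.

There are $n=|V|hp^2D'$ sensors, and we set $k=\delta n$. The number of cells, $n_c=|V|p^2D$, satisfies
$$n/(1+\eta)\le hn_c\le n.\tag{4}$$

In the YES case, let $S$ contain all sensors of all sites whose vertex lies in $A$, so that $|S|=k$. Undoing the orthogonal maps at these sites shows that $T(S)$ is a sum over cells. Each cell contributes $-\frac12\log\det$ of a principal submatrix of $R_0$, which is nonnegative. The fraction of cells that contribute the whole of $R_0$ is at least
$$\Pr[z\in A]-\sum_{i=1}^h\Pr[z\in A,\ v_i\notin A]\ge\delta(1-h\eta).$$
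By (3) and (4), $T(S)\ge(L-\varepsilon)k$.

In the NO case, we first show that
$$\|P\varphi\|_2^2\le6\eta K\quad\text{for all }\varphi\in[0,1]^V\text{ with }\sum_v\varphi(v)=K.\tag{5}$$
Let $|A|=|A'|=K$. A random $K$-subset $F$ of $A\cup A'$ contains any given one or two of its vertices with probability at least $1/6$. Since $\mathbf 1_F^TP\mathbf 1_F\le\eta K$ always holds,
$$\mathbf 1_A^TP\mathbf 1_{A'}\le\mathbf 1_{A\cup A'}^TP\mathbf 1_{A\cup A'}\le6\eta K.$$
Both $\varphi$ and $P\varphi$ are convex combinations of indicators of $K$-sets. Hence $\varphi^TP(P\varphi)\le6\eta K$, which is (5).

Now let $|S|=k$, and let $\xi(v,i,x)$ be the fraction of the sensors of site $(v,i,x)$ that lie in $S$. The description of the entries of $R$ gives
$$\|R_S-I\|_F^2\le\sum_{\text{cells}}\ \sum_{i\ne j}\xi(i\text{th site})\,\xi(j\text{th site}).\tag{6}$$
Let $\varphi_i(v)$ be the average of $\xi(v,i,\cdot)$. Then $\varphi=\frac1h\sum_i\varphi_i$ meets the conditions in (5).

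Fix $\tau$ and $i\neq j$. For every nontrivial additive character $\chi$ of $\mathbb F_p^2$, the average of $\chi\big((j-i)(\zeta,\zeta^2+c_\tau)\big)$ over $\zeta$ is either zero or a normalized quadratic Gauss sum. Its modulus is therefore at most $p^{-1/2}$. By Fourier expansion, Cauchy-Schwarz and Parseval's identity, the average over $(\zeta,x)$ of the product in (6) is at most
$$\varphi_i(v_i(\tau))\,\varphi_j(v_j(\tau))+p^{-1/2}.$$
The average of the first term over $\tau$ is $\langle P\varphi_i,P\varphi_j\rangle/|V|$. Summing over $i\ne j$ and using (4) and (5),
$$\|R_S-I\|_F^2\le n_ch^2\Big(\frac{\|P\varphi\|_2^2}{|V|}+p^{-1/2}\Big)\le7n_ch^2\eta\delta\le7h\eta k.$$
The eigenvalues $\lambda$ of $R_S$ are at least $a$ and sum to $k$, so
$$2T(S)=\sum_\lambda(\lambda-1-\log\lambda)\le\sum_\lambda\frac{(\lambda-1)^2}{\lambda}\le\frac{7h\eta k}{a}.$$
By (3), $T(S)\le\varepsilon k$. ■

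*Remark 1:* Both theorems hold even when $\Sigma_0=I$ and, under $H_1$, all sensors have unit variance and the same mean. Taking $w=0$ in Theorem 2 shows that, under Hypothesis 2, every positive constant ratio is NP-hard to achieve, however narrow the fixed interval $[a,b]$ around 1 is. □

## IV. GREEDY ALGORITHMS

The greedy algorithm starts from the empty set and, in each of $k$ steps, adds a sensor with the largest marginal gain in $f$. Let $S_{\rm gre}$ be its output. Our analysis charges the joint term $T(S)$ to individual sensors through the matrix logarithm. Define
$$u_i=w_i-\tfrac12(\log R)_{ii}.$$
Let $W$ be the sum of the $k$ largest $w_i$, and let $U$ be the sum of the $k$ largest $u_i$.

*Lemma 5:* Under Assumption 1, the following hold.

(a) $f(S_{\rm gre})\ge W$.

(b) $f(S^*)\le U$.

(c) If the eigenvalues of $R$ lie in $[a,b]$, then $u_i\le w_i+L(a,b)$ for all $i$. □

*Proof of (a):* Before step $j$, at least one of the $j$ sensors with the largest $w_i$ is still available. By (2), the gain at step $j$ is at least the $j$th largest $w_i$. Summing over $j$ gives the claim.

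*Proof of (b):* We use the standard argument for Peierls' inequality. Let $x_1,\dots,x_{|S|}$ be an orthonormal eigenbasis of $R_S$, extended by zeros to $\mathbb R^n$. Jensen's inequality, applied in an eigenbasis of $R$, gives
$$\log\det R_S=\sum_j\log(x_j^TRx_j)\ge\sum_jx_j^T(\log R)x_j=\sum_{i\in S}(\log R)_{ii}.$$
By (1), $f(S)\le\sum_{i\in S}u_i$. Since $f$ is nondecreasing, we may take $|S^*|=k$.

*Proof of (c):* Let $\Lambda$ be a random eigenvalue of $R$, where each vector of an orthonormal eigenbasis is chosen with probability equal to the square of its $i$th entry. Then $\mathbb E\Lambda=R_{ii}=1$ and $2(u_i-w_i)=\mathbb E[-\log\Lambda]$. For finite $b$, the convex function $-\log$ lies below its chord on $[a,b]$, and this chord takes the value $2L(a,b)$ at 1. For $b=\infty$, use $\Lambda\ge a$. ■

Combining Lemma 5 with Section III gives the final result.

*Theorem 3:* Under Assumption 1, the greedy algorithm satisfies $f(S_{\rm gre})\ge(W/U)f(S^*)$ whenever $U>0$. On $\mathcal C(w,a,b)$ it satisfies
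$$f(S_{\rm gre})\ge f(S^*)-kL(a,b),\qquad f(S_{\rm gre})\ge\Gamma(w,a,b)\,f(S^*).\tag{7}$$
No constant larger than $\Gamma(w,a,b)$ is a valid ratio on this class for:

(i) the greedy algorithm, unconditionally;

(ii) any polynomial-time algorithm, if $b=\infty$ and Hypothesis 1 holds;

(iii) any polynomial-time algorithm, if Hypothesis 2 holds and $\mathrm P\ne\mathrm{NP}$. □

*Proof:* Lemma 5 gives $f(S_{\rm gre})\ge W\ge kw$ and $f(S^*)\le U\le W+kL$. These inequalities imply the three guarantees. Statements (ii) and (iii) are Theorems 1 and 2.

For (i), take $R_0$ from Lemma 4, and set $\Sigma_0=I_{2h}$, $\Sigma_1=\mathrm{diag}(I_h,R_0)$ and $k=h$. Choose the means so that all $w_i$ lie in $[w,w+\varepsilon]$ and those of the first block are strictly larger than those of the second. As long as only sensors of the first block have been chosen, every marginal gain equals the corresponding $w_i$. The greedy algorithm therefore selects the first block. Comparison with the second block shows that its ratio is at most $(w+\varepsilon)/(w+L-\varepsilon)$. Let $\varepsilon\to0$. ■

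*Remark 2:* Theorem 2 of [1] gives the ratio $1-e^{-\gamma^*}$, where, with $\bar\rho=\max_i\rho_i$,
$$\gamma^*=\frac{\min_i\mu_i+\min_i(\rho_i-\log\rho_i)-1}{\max_i\mu_i+\bar\rho-1+\log\big(\lambda_{\max}(\Sigma_0)/\lambda_{\min}(\Sigma_1)\big)}.$$
If $R=I$, the greedy algorithm is optimal. Otherwise take $w=\min_iw_i$, $a=\lambda_{\min}(R)$ and $b=\lambda_{\max}(R)$, and call the numerator $\alpha$. We have
$$0\le\alpha\le2w,\qquad\alpha+\log\bar\rho\le\max_i\mu_i+\bar\rho-1,\qquad a\ge\frac{\lambda_{\min}(\Sigma_1)}{\bar\rho\,\lambda_{\max}(\Sigma_0)}.$$
The denominator of $\gamma^*$ is thus at least $\alpha+\log(1/a)$, and so
$$\Gamma(w,a,b)\ge\Gamma(w,a,\infty)\ge\gamma^*\ge1-e^{-\gamma^*}.$$
The first and last inequalities are strict when $\gamma^*>0$.

The instances built in Lemma 1 have $\gamma^*\ge\Gamma(w,a,\infty)$. Hence, under Hypothesis 1 and for each $\gamma\in(0,1)$, the best constant ratio achievable in polynomial time on instances with $\gamma^*\ge\gamma$ is exactly $\gamma$. □

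*Remark 3:* The guarantee of [5] is
$$1-\kappa=\min_i\frac{w_i}{f([n])-f([n]\setminus\{i\})}=\min_i\frac{w_i}{w_i+\frac12\log(R^{-1})_{ii}}.$$
With $\Lambda$ as in the proof of Lemma 5, Jensen's inequality gives $\mathbb E[-\log\Lambda]\le\log\mathbb E\Lambda^{-1}=\log(R^{-1})_{ii}$. Thus $w_i\ge(1-\kappa)u_i$, and $W/U\ge1-\kappa$.

For example, let $\Sigma_0=I$ and $\theta_i=0.3$ for all $i$, and let $\Sigma_1$ be a correlation matrix whose eigenvalues are $0.9$ and $1.1$. To two decimals, the guarantees $1-e^{-\gamma^*}$, $\gamma^*$, $1-\kappa$ and $\Gamma$ are $0.37$, $0.46$, $0.90$ and $0.95$. □

## V. CONCLUSIONS

For KL sensor selection with a diagonal null covariance, we found the exact worst-case ratio of the greedy algorithm in terms of the single-sensor KL distances and the eigenvalue range of the correlation matrix. Improving on this ratio by a constant is NP-hard under the Small-Set Expansion Hypothesis. Without an upper eigenvalue bound, it is also impossible in polynomial time under the Almost-Exponential Time Hypothesis. We have not derived these thresholds from $\mathrm P\ne\mathrm{NP}$ alone. Correlated null hypotheses, and guarantees for the miss probability itself, are also left for future work.

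## APPENDIX

The proof of Lemma 3 uses an entropy form of the biclique count in [9, Section 3]. Put $r=\ell/4$. Call two sets or sequences of literals *compatible* if no literal of one is the negation of a literal of the other.

*Lemma 6:* There is a constant $c=c(\beta,d)>0$ with the following property. Let $\phi$ be far from satisfiable, let $N$ be large, and put $g=cN^{0.85}$ and $M=\lceil4N/g\rceil$. If $Y$ and $Z$ are random valid sequences of length $r$ that are always compatible, then
$$H(Y)+H(Z)\le2r\log N-g+M\,I(Y;Z).\tag{8}$$
□

*Proof:* For a set $A$ of literals, let $\nu(A)$ count the valid sequences of length $r$ with entries in $A$. We first show that compatible sets $A,A'$ satisfy
$$\nu(A)\nu(A')\le N^{2r}e^{-2g}.\tag{9}$$

Let $x=r/N\le1$. Keep each literal of $A$ independently with probability $1-e^{-x}$, and let $\pi(A)$ be the probability that the kept set contains no forbidden set. The exponential generating function of the valid sequences over $A$, evaluated at $x$, is
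$$\sum_F(e^x-1)^{|F|}=e^{x|A|}\pi(A),$$
where $F$ ranges over the subsets of $A$ that contain no forbidden set. Hence $\nu(A)\le r!\,x^{-r}e^{x|A|}\pi(A)$. Using $r!\le e\sqrt r\,(r/e)^r$, we get
$$\nu(A)\nu(A')\le e^2r\,N^{2r}\,e^{x(|A|+|A'|-2N)}\,\pi(A)\pi(A').\tag{10}$$

Compatibility gives $|A|+|A'|\le2N$. Let $\beta'=\beta/(5d)$. If $|A|+|A'|\le2(1-\beta')N$, the factor $e^{x(|A|+|A'|-2N)}$ is at most $e^{-2\beta'r}$, and (9) follows for large $N$.

Otherwise we may assume that $|A|>(1-\beta')N$. Take a maximal family of disjoint forbidden subsets of $A$, and suppose it has fewer than $\beta'N$ members. Deleting them leaves more than $(1-4\beta')N$ literals that contain no forbidden set. Make these literals true and assign the other variables arbitrarily. Every falsified clause contains one of the other variables. So fewer than $4\beta'dN<\beta N$ clauses are falsified, a contradiction.

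The family therefore has at least $\beta'N$ members, each of size at most 3. Since $1-e^{-x}\ge x/2$,
$$\pi(A)\le(1-x^3/8)^{\beta'N}\le\exp\big(-\beta'r^3/(8N^2)\big).$$
As $r^3/N^2\ge N^{0.85}/64$, inequality (10) gives (9) for small enough $c$ and large $N$.

Next we use the standard device of conditionally independent copies. Given $Y$, draw $\mathbf Z=(Z_1,\dots,Z_M)$ with independent entries from the law of $Z$ given $Y$. Given $\mathbf Z$, draw $\mathbf Y=(Y_1,\dots,Y_M)$ with independent entries from the law of $Y$ given $\mathbf Z$. Then
$$\begin{aligned}H(\mathbf Y,\mathbf Z)&=M\,H(Y,\mathbf Z)-(M-1)H(\mathbf Z)\\&\ge M\big(H(Y)+M\,H(Z|Y)\big)-(M-1)M\,H(Z)\\&=M\big(H(Y)+H(Z)-M\,I(Y;Z)\big).\end{aligned}$$
Each pair $(Y_i,Z_j)$ has the law of $(Y,Z)$. Hence the sets of literals used by $\mathbf Y$ and by $\mathbf Z$ are compatible. There are at most $2^{4N}$ pairs of sets of literals, so (9) gives
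$$H(\mathbf Y,\mathbf Z)\le4N+M(2r\log N-2g).$$
Dividing by $M$ and using $4N/M\le g$ proves (8). ■

*Proof of Lemma 3:* Suppose that at least $N^{\ell-1}$ valid sequences have $s$ or more views in $\mathcal U$. There are at most $N^s$ sets of $s$ nonzero vectors $y$. So for one such set $J$, at least $N^{\ell-1-s}$ valid sequences $Q$ satisfy $(y,Q|_{B_y})\in\mathcal U$ for every $y\in J$.

Let $Q$ be uniform on these sequences. For a set $B$ of positions, define the excess entropy
$$\mathcal H(B)=H(Q|_B)-|B|\log N,$$
and put $\Delta=(s+1+\ell/\sqrt s)\log N=O(N^{0.64})$. Then
$$\mathcal H(\text{all positions})\ge-(s+1)\log N,\qquad\mathcal H(B_y)\le4\log N\le\Delta\quad(y\in J).\tag{11}$$

We first derive an approximate form of Shearer's inequality [17]. Order the positions, and let $h_z=H(Q_z\,|\,Q_{z'},z'<z)-\log N$. Then $|h_z|\le\log N$, and the $h_z$ sum to $\mathcal H(\text{all positions})$. Since conditioning does not increase entropy, the chain rule gives $\mathcal H(B)\ge\sum_{z\in B}h_z$. Thus, if a random set $B$ contains position $z$ with probability $q_z$, then for every $q\in[0,1]$,
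$$\mathbb E\,\mathcal H(B)\ge-(s+1)\log N-\log N\sum_z|q_z-q|.\tag{12}$$

Draw $y,y'$ independently and uniformly from $J$. The probability that $z\in B_y$ is
$$c_z=\frac12+\frac1{2s}\sum_{y\in J}(-1)^{\langle y,z\rangle}.$$
Orthogonality of characters gives $\sum_z(c_z-\frac12)^2=\ell/(4s)$. By Cauchy-Schwarz, $\sum_z|c_z-\frac12|\le\ell/(2\sqrt s)$.

The sets $B_\cap=B_y\cap B_{y'}$ and $B_\cup=B_y\cup B_{y'}$ contain $z$ with probabilities $c_z^2$ and $1-(1-c_z)^2$. These differ from $1/4$ and $3/4$, respectively, by at most $2|c_z-\frac12|$. By (12),
$$\mathbb E\,\mathcal H(B_\cap)\ge-\Delta,\qquad\mathbb E\,\mathcal H(B_\cup)\ge-\Delta.\tag{13}$$

For fixed $y,y'$, let $Y$ and $Z$ be the restrictions of $Q$ to $B_y\setminus B_{y'}$ and $B_{y'}\setminus B_y$. Define
$$\iota=I\big(Y;Z\,\big|\,Q|_{B_\cap}\big)=\mathcal H(B_y)+\mathcal H(B_{y'})-\mathcal H(B_\cap)-\mathcal H(B_\cup),$$
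$$\Xi=\mathcal H(B_y)+\mathcal H(B_{y'})-2\mathcal H(B_\cap).$$
Note that $\iota\ge0$ and $\Xi=2\iota+2\mathcal H(B_\cup)-\mathcal H(B_y)-\mathcal H(B_{y'})$. By (11) and (13),
$$\mathbb E\,\iota\le4\Delta,\qquad\mathbb E\,\Xi\ge-4\Delta.\tag{14}$$

If $y\ne y'$, then $Y$ and $Z$ have length $r$, and they are valid and compatible because $Q$ is valid. Moreover,
$$\Xi=H\big(Y\,\big|\,Q|_{B_\cap}\big)+H\big(Z\,\big|\,Q|_{B_\cap}\big)-2r\log N.$$
Applying Lemma 6 conditionally on each value of $Q|_{B_\cap}$ and averaging gives $\Xi\le-g+M\iota$. If $y=y'$, which has probability $1/s$, then $\Xi=\iota=0$. Taking expectations and using (14),
$$(1-1/s)\,g\le4(M+1)\Delta=O(N^{0.15}\cdot N^{0.64}).$$
Since $g=cN^{0.85}$, this is impossible for large $N$. ■
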